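# A Recursive Ellipsoid Method, Quasi-Linear in the Precision, for Monotone Polynomial Complementarity Problems and Semialgebraic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Second-Order Cone Complementarity Problem (SOCCP) for a polynomial map of degree $d$ in $n$ variables with $\ell$-bit coefficients. Let $N=\binom{n+d}{d}$ and $L=\ell+b$. For every map that is monotone on the cone, we compute a point whose natural residual is at most $2^{-b}(1+\|x^*\|)$, for any solution $x^*$, with $\mathrm{poly}(N)\,L\log^2L$ bit operations. The bound is uniform over the instances and needs no nonsingularity, strict complementarity, error bound or boundedness of the solution set. For fixed $d$, we obtain the same dependence on $L$ for nonmonotone problems that have a Minty point of norm at most $2^\ell$. We also obtain it for monotone piecewise polynomial variational inequalities on any compact convex semialgebraic set with given inner and outer balls, with a factor polynomial in the dense size of the description. The method uses no barrier. It is an ellipsoid method that reads only the leading digits of the data in the coordinates of the current ellipsoid, and these digits are supplied by a divide-and-conquer scheme.

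**Key words.** second-order cone, complementarity problem, variational inequality, regularization method, ellipsoid method, bit complexity

**AMS subject classifications.** 90C33, 90C60, 65K15

## 1 Introduction

This paper concerns the cost of high accuracy in the *second-order cone complementarity problem* (SOCCP):

$$\text{Find } x\in\Re^n \text{ such that } x\in\mathcal K,\quad f(x)\in\mathcal K^*,\quad x^Tf(x)=0. \tag{1.1}$$

Here $f:\Re^n\to\Re^n$, and

$$\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}\times\Re^{n_0},\qquad \mathcal K^{n_i}=\{(z_1,z_2)\in\Re\times\Re^{n_i-1}\mid \|z_2\|\le z_1\}.$$

The dual cone $\mathcal K^*$ is obtained by replacing the last factor by $\{0\}$. We measure accuracy by the *natural residual* $H_{\rm NR}(x):=x-P_{\mathcal K}(x-f(x))$, where $P_{\mathcal K}$ is the Euclidean projection.

Problem (1.1) includes the nonlinear complementarity problem. Because free variables are allowed, it also includes the Karush-Kuhn-Tucker conditions of the program

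$$\text{Minimize }\theta(z)\quad\text{subject to }\psi(z)\in\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}. \tag{1.2}$$

If $\theta$ is convex and $\psi$ is concave with respect to the cone, the resulting map is monotone on $\mathcal K$, though in general not on $\Re^n$.

Hayashi, Yamashita and Fukushima [10] sought a method for monotone SOCCPs that is both global and fast. Their algorithm combines smoothing with Tikhonov regularization. It converges globally when the solution set is nonempty and bounded. It converges quadratically when, in addition, $\nabla f$ is locally Lipschitzian and the Newton matrices accumulate only at nonsingular matrices. The benefit of quadratic convergence is that digits are cheap: if the working precision grows with the accuracy, then $b$ digits cost about as much as the last step [2]. However, this benefit is asymptotic and depends on regularity. Recent work obtains superlinear rates under error bounds [13] or at singular points of corank one [11], again with constants that depend on the instance.

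The methods with uniform polynomial guarantees converge linearly. They include the ellipsoid method for monotone problems [14, 15] and for problems with a Minty point [1, 21], and path-following methods for conic programs [3, 4]. Their analyses allow a number of iterations proportional to $b$, on numbers whose length is proportional to $b$. The resulting bit bounds are therefore at least quadratic in $b$; see [7] for a careful account in linear programming. Methods of real algebraic geometry [17] depend more mildly on $b$, but their cost is exponential in $n$.

In this paper, we show that cheap digits and a uniform polynomial guarantee can be had together for nonlinear polynomial data. Let the data have degree at most $d$ and $\ell$-bit coefficients, and put $N:=\binom{n+d}{d}$ and $L:=\ell+b$. We prove the following.

(a) If $f$ is monotone on $\mathcal K$, then $\mathrm{poly}(N)L\log^2L$ bit operations suffice to find $x\in\mathcal K$ with $\|H_{\rm NR}(x)\|\le2^{-b}(1+\|x^*\|)$ for every solution $x^*$ (Theorem 5.1).

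(b) If $d$ is fixed and $f$ has a Minty point of norm at most $2^\ell$, then $\mathrm{poly}(n)L\log^2L$ bit operations suffice to reach $\|H_{\rm NR}(x)\|\le2^{-b}$. Monotonicity is not needed (Theorem 5.2).

(c) The same dependence on $L$ holds for monotone piecewise polynomial variational inequalities on any compact convex set described by polynomial sign conditions, given an inner and an outer ball (Theorem 5.3). The describing polynomials need not be convex.

All three results follow from one theorem on piecewise polynomial cuts (Theorem 4.1). To our knowledge, they are the first uniform bounds for these nonlinear problems that are subquadratic in $b$ and, for fixed degree, polynomial in $n$.

The proof has two ideas. First, an ellipsoid step can be made from a number of leading digits that does not depend on $\ell$ or $b$, provided each polynomial is written in the coordinates of the current ellipsoid and normalized separately. For this we cut at a point near the center where no polynomial is small relative to its coefficients. Second, $k$ steps use up only $O(kd\log n)$ further digits, so the steps can be organized recursively.

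Several ingredients are borrowed. The recursion follows the fast Euclidean algorithm of Knuth [12] and Schönhage [20], which has also been adapted to lattice reduction [16]. Points where a polynomial is not small are used in univariate root isolation [18]. Shallow cuts and the passage from membership to separation go back to Yudin and Nemirovski; we use the versions in [8]. The displaced cuts in Section 5.2 adapt the extragradient cuts of [1].

The paper proceeds as follows. Section 2 fixes the model and collects basic tools. Section 3 presents a prototype algorithm and bounds its number of iterations. Section 4 implements it in quasi-linear time. Section 5 derives (a), (b) and (c), and Section 6 discusses the scope of the results.

## 2 Preliminaries

Throughout, $n,d\ge2$ and $\ell,b\ge1$ are integers, and $\|\cdot\|$ is the Euclidean norm. We write $\mathbb B(a,r)$ for a closed ball and put $\mathbb B:=\mathbb B(0,1)$. An *$\ell$-bit number* is an integer multiple of $2^{-\ell}$ of absolute value at most $2^\ell$. Bit operations are steps of a deterministic multitape Turing machine, on which two $t$-bit integers can be multiplied in time $O(t\log t)$ [9].

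### 2.1 Minty points

**Definition 2.1** *Let $X\subseteq\Re^n$ be convex and $g:X\to\Re^n$.*

(a) *The map $g$ is monotone if $(g(x)-g(y))^T(x-y)\ge0$ for all $x,y\in X$.*

(b) *A point $x^*\in X$ is a Minty point of $g$ if $g(x)^T(x-x^*)\ge0$ for all $x\in X$.*

A solution of the variational inequality is a point $x^*\in X$ with $g(x^*)^T(x-x^*)\ge0$ for all $x\in X$. For $X=\mathcal K$ and $g=f$, this is (1.1). Solutions are Minty points when $g$ is monotone, and Minty points are solutions when $g$ is continuous.

**Lemma 2.1** *Let $f$ be monotone on $X$, let $\varepsilon>0$, and let $x_\varepsilon$ be a Minty point of $f_\varepsilon(x):=f(x)+\varepsilon x$. Then*

$$f_\varepsilon(x)^T(x-x_\varepsilon)\ge\tfrac\varepsilon2\|x-x_\varepsilon\|^2\qquad(x\in X).$$

**Proof.** Put $y:=(x+x_\varepsilon)/2$, so that $x-y=y-x_\varepsilon$. Monotonicity gives $f_\varepsilon(x)^T(x-y)\ge f_\varepsilon(y)^T(y-x_\varepsilon)+\varepsilon\|x-y\|^2\ge\varepsilon\|x-y\|^2$. Now multiply by 2. ∎

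Sections 3 and 4 work under the following assumption.

**Assumption A**

(A1) *$X\subseteq\Re^n$ is closed and convex, and $\mathbb B(a,2^{-\ell})\subseteq X\subseteq\mathbb B(0,2^\ell)$ for a given vector $a$ of $\ell$-bit numbers.*

(A2) *We are given nonzero polynomials $p_1,\dots,p_s$ and polynomial maps $g^1,\dots,g^s:\Re^n\to\Re^n$, of degree at most $d$ and with $\ell$-bit coefficients. We are also given a Boolean circuit $\Phi$. From the signs of $p_1(x),\dots,p_s(x)$, it decides whether $x\in X$ and, if so, returns an index $j(x)$. We put $g(x):=g^{j(x)}(x)$.*

(A3) *The map $g$ has a Minty point on $X$.*

The map $g$ may be discontinuous. Let $\Sigma$ be the sum of $N$, $s$ and the size of $\Phi$. Note that $n,d\le N$. The symbol $\mathrm{poly}$ always denotes a universal polynomial; in particular, $\mathrm{poly}(\Sigma)$ does not depend on $\ell$ or $b$.

### 2.2 Approximation of polynomials

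For a polynomial or polynomial map $p$, let $\|p\|_c$ be the sum of the absolute values of all its coefficients. This norm is submultiplicative on polynomials. If $p$ has degree at most $d$, $R\ge1$ and $x,x'\in[-R,R]^n$, then

$$\|p(x)\|\le R^d\|p\|_c,\qquad \|p(x)-p(x')\|\le dR^{d-1}\|p\|_c\|x-x'\|. \tag{2.1}$$

For an invertible affine map $S(\xi)=\sigma+D\xi$, define $S^\sharp p:=p\circ S$ for a polynomial $p$, and $S^\sharp g:=D^T(g\circ S)$ for a polynomial map $g$. These operations are linear, preserve the degree, and satisfy $(S\circ S')^\sharp=S'^\sharp S^\sharp$. Moreover,

$$(S^\sharp g)(\xi)^T(\xi'-\xi)=g(S(\xi))^T(S(\xi')-S(\xi)). \tag{2.2}$$

We call $S$ *elementary* if $\|\sigma\|\le1$, $\|D\|\le4$, $\|D^{-1}\|\le4$, and all entries of $\sigma$ and $D$ are integer multiples of $2^{-q}$, where $q:=\lceil\log_2(512n^3)\rceil$.

**Lemma 2.2** *Let $\Gamma:=(8n)^{d+1}$, and let $S$ be a composition of $k$ elementary maps. Then every polynomial or polynomial map $p$ of degree at most $d$ satisfies*

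$$\Gamma^{-k}\|p\|_c\le\|S^\sharp p\|_c\le\Gamma^k\|p\|_c.$$

**Proof.** It suffices to take $k=1$. Each component of $S$ or $S^{-1}$ has norm at most $4+4\sqrt n\le8n$. Hence substitution of either map multiplies $\|\cdot\|_c$ by at most $(8n)^d$. Multiplication by $D^T$ or $D^{-T}$ contributes a factor of at most $4\sqrt n$. This bounds both $S^\sharp$ and its inverse $(S^{-1})^\sharp$ by $\Gamma$. ∎

**Definition 2.2** *Let $t\ge1$ be an integer. A $t$-approximation of $p$ is a polynomial or polynomial map $\tilde p=2^\nu\bar p$ of degree at most $d$ such that $\nu$ is an integer, $\bar p$ has integer coefficients of absolute value at most $2^{t+4}nN$, and*

$$\|\tilde p-p\|_c\le2^{-t}\|p\|_c.$$

We store $\nu$ and $\bar p$ separately. Note that $\|p\|_c\le2\|\tilde p\|_c$.

**Lemma 2.3** *If $\|\hat p-p\|_c\le2^{-t-1}\|p\|_c$, then a $t$-approximation of $p$ is obtained by rounding the coefficients of $\hat p$.*

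**Proof.** If $\hat p=0$, then $p=0$ and there is nothing to do. Otherwise choose $\nu$ with $2^\nu\le2^{-t-2}\|\hat p\|_c/(nN)<2^{\nu+1}$, and round to the nearest multiples of $2^\nu$. There are at most $nN$ coefficients, so the added error is at most $2^{-t-2}\|\hat p\|_c\le2^{-t-1}\|p\|_c$. The bound on the integer coefficients follows from the choice of $\nu$. ∎

### 2.3 Shallow cuts

Put $\gamma:=1/(8n)$, and for $w\ne0$ define the cap $C_w:=\{\xi\in\mathbb B\mid w^T\xi\le\gamma\|w\|\}$. The next lemma is the usual shallow-cut step, in the form that we need.

**Lemma 2.4** *From a rational vector $w\ne0$ one can compute in polynomial time an elementary map $S[w](\xi)=\sigma+D\xi$ with*

$$C_w\subseteq S[w](\mathbb B),\qquad |\det D|\le\exp(-1/(8n)).$$

**Proof.** Let $u:=w/\|w\|$, $\xi\in C_w$ and $\tau:=u^T\xi$. Add $(\tau+1)(\tau-\gamma)/n\le0$ to $\|\xi\|^2\le1$. With $\alpha:=(1-\gamma)/(2n+2)$, this gives

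$$\|\xi-\tau u\|^2+\Big(1+\frac1n\Big)(\tau+\alpha)^2\le1+\frac\gamma n+\frac{(1-\gamma)^2}{4n(n+1)}\le1+\frac3{8n^2}=:\zeta^2.$$

Thus $C_w\subseteq S_0(\mathbb B)$, where $S_0(\xi):=-\alpha u+D_0\xi$ and

$$D_0:=\zeta(I-uu^T)+\zeta(1+1/n)^{-1/2}uu^T.$$

Since $\ln(1+1/n)\ge3/(4n)$, we have $\ln\det D_0\le-3/(16n)$. Also $\|D_0\|,\|D_0^{-1}\|\le4/3$.

Put $\beta:=1/(64n^2)$. Let $\sigma$ and $D$ approximate $-\alpha u$ and $(1+\beta)D_0$ entrywise within $2^{-q}$ by multiples of $2^{-q}$. Both errors have norm at most $\beta/4$. Hence the singular values of $D_0^{-1}D$ lie in $[1+2\beta/3,\,1+4\beta/3]$, and $\|D_0^{-1}(\sigma+\alpha u)\|\le\beta/3$. It follows that $S[w]$ is elementary and that $S[w](\mathbb B)\supseteq S_0(\mathbb B)$. Finally, $\ln|\det D|\le-3/(16n)+4n\beta/3<-1/(8n)$. ∎

A *weak membership oracle* for a convex body $Q$ receives rational $y$ and $\delta>0$. It returns one of the assertions "$\operatorname{dist}(y,Q)\le\delta$" and "$\mathbb B(y,\delta)\not\subseteq Q$", and the returned assertion is true.

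**Proposition 2.1** [8, Theorems 4.3.2 and 4.4.4] *Let $Q$ be a compact convex set with $\mathbb B(z,r)\subseteq Q\subseteq\mathbb B$, given by a weak membership oracle and by the rational data $z$ and $r>0$. For rational $c$ and $\delta>0$, a deterministic algorithm either asserts correctly that $\operatorname{dist}(c,Q)\le\delta$, or returns a rational $w$ with $\|w\|_\infty=1$ such that*

$$w^T\xi\le w^Tc+\delta\quad\text{whenever }\mathbb B(\xi,\delta)\subseteq Q.$$

*Its running time, and hence the length of its queries, is polynomial in $n$ and the encoding lengths of $z,r,c,\delta$.*

## 3 Globally convergent method

This section shows how to make an ellipsoid step from $\mathrm{poly}(\Sigma)$ leading digits. We assume for now that these digits are available.

### 3.1 Points with stable signs

For $0<\delta\le1$, put $\omega(\delta):=(\delta/(8sdN))^{nd}$.

**Lemma 3.1** *Let at most $2s$ nonzero rational polynomials $q_i$ of degree at most $d$ be given, together with rational $y\in[-1,1]^n$ and $\delta\in(0,1]$. In time polynomial in $\Sigma$ and the input length, one can find $c\in[-1,1]^n$ such that $c-y\in\frac{\delta}{2sd}\mathbb Z^n$, $\|c-y\|_\infty\le\delta$, and*

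$$|q_i(c)|\ge\omega(\delta)\|q_i\|_c\quad\text{for all }i.$$

**Proof.** Put $\Delta:=\delta/(2sd)$. Take $2sd+1$ consecutive values with spacing $\Delta$, starting at $y_1$ and lying in $[-1,1]$. For any $d+1$ of these values, the Lagrange basis polynomials have norm at most $(2/\Delta)^d$. Hence a nonzero univariate polynomial $u$ of degree at most $d$ satisfies

$$|u(\tau)|\ge\frac{(\Delta/2)^d}{d+1}\|u\|_c$$

at all but at most $d$ of the values $\tau$.

View $q_i$ as a polynomial in $\xi_2,\dots,\xi_n$ with coefficients that are polynomials in $\xi_1$. One of these coefficients has norm at least $\|q_i\|_c/N$. Therefore

$$\|q_i(\tau,\cdot)\|_c\ge\frac{(\Delta/2)^d}{(d+1)N}\|q_i\|_c\ge\Big(\frac{\delta}{8sdN}\Big)^d\|q_i\|_c$$

for all but at most $d$ values $\tau$. Some value is thus good for all $i$, and we find it by exact evaluation. Fix $c_1$ at this value and repeat for the remaining variables. ∎

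**Lemma 3.2** *Let $\tilde p\neq0$ be a $t$-approximation of a polynomial $p$. Suppose that $c\in[-1,1]^n$, $|\tilde p(c)|\ge\omega\|\tilde p\|_c$ and $2^{2-t}\le\omega$. Then $p(\xi)$ has the sign of $\tilde p(c)$ for every $\xi\in[-1,1]^n$ with $\|\xi-c\|\le\omega/(4d)$.*

**Proof.** By (2.1), $|p(\xi)-\tilde p(c)|\le2^{1-t}\|\tilde p\|_c+(\omega/4)\|\tilde p\|_c<|\tilde p(c)|$. ∎

### 3.2 Cuts from signs

We fix the constants

$$\delta_0:=\frac{\gamma}{4n},\qquad\omega_0:=\omega(\delta_0),\qquad r_0:=\frac{\omega_0}{4d},\qquad r_1:=\Big(\frac{r_0}4\Big)^n.$$

Their encoding lengths are at most $\mathrm{poly}(\Sigma)$, and $r_0\le\gamma/4$.

**Lemma 3.3** *Let $T$ be an invertible affine map and $Q:=T^{-1}(X)\cap\mathbb B$. Let $c$ and $z$ be rational vectors of encoding length at most $\lambda$ such that*

$$\|c\|\le\gamma/4,\qquad\mathbb B(c,r_0)\cap Q=\emptyset,\qquad\mathbb B(z,r_1)\subseteq Q.$$

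*There is an integer $t(\lambda)\le\mathrm{poly}(\Sigma+\lambda)$, independent of $T$, with the following property. From $c$, $z$ and $t$-approximations of the polynomials $T^\sharp p_i$ with $t\ge t(\lambda)$, one can compute $w\ne0$ with $Q\subseteq C_w$ in time $\mathrm{poly}(\Sigma+\lambda+t)$.*

**Proof.** We run the algorithm of Proposition 2.1 with $r=r_1$ and tolerance $\delta_1:=\gamma r_1/4$. Its queries have length at most some $P\le\mathrm{poly}(\Sigma+\lambda)$. Let $t(\lambda)$ be the least integer $t$ with $2^{2-t}\le\omega(2^{-P}/n)$.

We answer a query $(y,\delta)$ as follows. If $\|y\|>1$, the second assertion is true. Otherwise, we apply Lemma 3.1 to the integer parts $\bar p$ of the approximations, with parameter $2^{-P}/n$. This gives $y'$ with $\|y'-y\|\le2^{-P}\le\delta$. By Lemma 3.2, we know the exact signs of the numbers $p_i(T(y'))$, so we can decide whether $y'\in Q$. If so, the first assertion is true. If not, the second is true.

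Since $\operatorname{dist}(c,Q)>r_0\ge\delta_1$, the algorithm returns a vector $w$, and $\|w\|\ge1$. For $\xi\in Q$, put $\xi':=(1-\gamma/4)\xi+(\gamma/4)z$. Then $\mathbb B(\xi',\delta_1)\subseteq Q$ and $\|\xi-\xi'\|\le\gamma/2$. Hence

$$w^T\xi\le w^Tc+\delta_1+\tfrac\gamma2\|w\|\le\gamma\|w\|.\qquad∎$$

### 3.3 Prototype algorithm

Lemma 3.3 needs a known interior ball that is not too small in local coordinates. The ball in (A1) may be tiny relative to $X$. We therefore start from that ball and enlarge the ellipsoid $J:=2\ell+1$ times before using $g$.

Put $k_0:=1+\lceil8n^2\ln(4/r_0)\rceil$. Consider the points obtained from $\frac{\delta_0}{2sd}\mathbb Z^n\cap[-1,1]^n$ by applying the inverses of at most $k_0$ elementary maps. Their encoding lengths are bounded by some $\lambda\le\mathrm{poly}(\Sigma)$. Let $t_0$ be the least integer with

$$t_0\ge t(\lambda),\qquad 2^{2-t_0}\le\frac{\gamma\omega_0}{4n}. \tag{3.1}$$

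Then $t_0\le\mathrm{poly}(\Sigma)$.

**Algorithm 3.1**

**(Step 0)** Set $T_0(\xi):=a+2^{-\ell}\xi$ and $k:=0$.

**(Step 1)** Take any $t_0$-approximations $\tilde p_i$ of $T_k^\sharp p_i$ and $\tilde g^j$ of $T_k^\sharp g^j$. Apply Lemma 3.1 with $y=0$ and $\delta=\delta_0$ to the integer parts of the $\tilde p_i$ and of a component of largest norm of each nonzero $\tilde g^j$. Let $c$ be the resulting point. Evaluate $\Phi$ on the signs of the $\tilde p_i(c)$.

**(Step 2)** Execute the first of the following steps that applies.

- **(Step 2.1)** *Feasibility cut.* If $T_k(c)\notin X$, compute $w$ by Lemma 3.3 with $z=z^{(k)}$. Set $S_k:=S[w]$ and $z^{(k+1)}:=S_k^{-1}(z^{(k)})$.
- **(Step 2.2)** *Dilation.* If fewer than $J$ dilations have been made, set $S_k(\xi):=4\xi$ and $z^{(k+1)}:=c/4$.
- **(Step 2.3)** *Termination.* Let $j:=j(T_k(c))$. If $\|\tilde g^j\|_c\le2^{-b-2}$, stop and output $T_k(c)$.
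- **(Step 2.4)** *Operator cut.* With the same $j$, set $w:=\tilde g^j(c)$, $S_k:=S[w]$ and $z^{(k+1)}:=S_k^{-1}(c)$.

**(Step 3)** Set $T_{k+1}:=T_k\circ S_k$ and $k:=k+1$. Return to Step 1.

In Step 2.4 only the direction of $w$ matters, so its power-of-two factor is dropped in the computation. We write $E_k:=T_k(\mathbb B)$.

**Proposition 3.1** *Algorithm 3.1 is well defined. Given the approximations, Steps 1 and 2 take $\mathrm{poly}(\Sigma)$ bit operations, apart from updating the number of dilations and comparing one exponent with $b$.*

**Proof.** We have $\|c\|\le\gamma/4$. By Lemma 3.2 and (3.1), the signs used in Step 1 are the true signs of the $T_k^\sharp p_i$ throughout $\mathbb B(c,r_0)$. Hence $\Phi$ gives the correct answers, and this ball is either contained in $T_k^{-1}(X)$ or disjoint from it. In Step 2.4,

$$\|w\|\ge\frac{\omega_0}{n}\|\tilde g^j\|_c>\frac{\omega_0}{n}2^{-b-2}. \tag{3.2}$$

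It remains to verify the hypotheses on $z^{(k)}$ in Step 2.1. Iteration 0 is a dilation, because $E_0\subseteq X$. For $k\ge1$, let $k'<k$ be the last iteration that was not a feasibility cut, and let $c'$ be its point. The set

$$Z_k:=T_k^{-1}\big(T_{k'}(\mathbb B(c',r_0))\big)$$

is an ellipsoid with center $z^{(k)}$. We show by induction that

$$Z_k\subseteq T_k^{-1}(X)\cap\mathbb B,\qquad\frac{\operatorname{vol}Z_k}{\operatorname{vol}\mathbb B}\ge r_1\exp\Big(\frac{k-k'-1}{8n}\Big). \tag{3.3}$$

Let $k=k'+1$. After a dilation, (3.3) is immediate. After an operator cut, it follows from $\mathbb B(c',r_0)\subseteq\mathbb B(0,\gamma/2)\subseteq C_w$ and Lemma 2.4.

Now assume (3.3) at iteration $k$. All semi-axes of $Z_k$ are at most 1 and their product is at least $r_1$. Hence $\mathbb B(z^{(k)},r_1)\subseteq Z_k$. Since the volume ratio is at most 1, we also have $k-k'\le k_0$. Thus $z^{(k)}$ has encoding length at most $\lambda$, and Lemma 3.3 applies. If a feasibility cut is made, then $Z_k\subseteq C_w$, and Lemma 2.4 gives (3.3) at iteration $k+1$.

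The time bound follows from Lemmas 2.4, 3.1 and 3.3. ∎

We now establish global convergence.

**Theorem 3.1** *Under Assumption A, Algorithm 3.1 stops within $K$ iterations, where $K\le\mathrm{poly}(\Sigma)L$ is an explicit number. Its output $x$ lies in $X$ and satisfies*

$$0\le g(x)^T(x-x^*)\le2^{-b} \tag{3.4}$$

*for every Minty point $x^*$ of $g$.*

**Proof.** Fix a Minty point $x^*$. By (2.1), $\Lambda:=nN2^{(d+1)\ell}$ bounds $\|g\|$ on $X$. Put

$$\rho:=\frac{\gamma\omega_0\,2^{-b-\ell-4}}{n\Lambda},\qquad U:=x^*+\rho(X-x^*)\subseteq X.$$

First we consider the iterations up to the last dilation. We claim that after $i$ dilations the ellipsoid contains $X^i:=X\cap\mathbb B(a,2^{i-\ell})$. This holds initially, and a feasibility cut preserves it because it retains $X\cap E_k$. Suppose that $X^i\subseteq E_k$ and $x\in X^{i+1}$. Both $a$ and $x':=(x+a)/2$ lie in $X^i$, and $x=2x'-a$. Hence $\|T_k^{-1}(x)\|\le3$, so the dilated ellipsoid contains $x$. This proves the claim. Since $X^J=X$, the ellipsoid contains $U$ after the last dilation.

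Next we show that it contains $U$ from then on. Feasibility cuts retain $U$. Consider an operator cut, and put $v:=T_k(c)\in X$ and $\hat w:=(T_k^\sharp g^j)(c)$. Let $u=T_k(\xi)\in U$ with $\xi\in\mathbb B$. By (2.2), the Minty property and (3.2),

$$\hat w^T(\xi-c)=g(v)^T(u-v)\le g(v)^T(u-x^*)\le\Lambda\rho\,2^{\ell+1}\le\tfrac\gamma2\|w\|.$$

By (2.1), (3.1) and (3.2),

$$(w-\hat w)^T(\xi-c)\le2^{2-t_0}\|\tilde g^j\|_c\le\tfrac\gamma4\|w\|.$$

Since $w^Tc\le\frac\gamma4\|w\|$, we obtain $\xi\in C_w$. Hence $u\in E_{k+1}$.

Every ellipsoid therefore contains $E_0$ or $U$, and has volume at least $\rho^n\operatorname{vol}E_0$. After $k'$ cuts of either kind, its volume is at most $4^{nJ}\exp(-k'/(8n))\operatorname{vol}E_0$. So the number of iterations is at most

$$K:=J+1+\big\lceil8n^2\big(J\ln4+\ln(1/\rho)\big)\big\rceil\le\mathrm{poly}(\Sigma)L.$$

Finally, at termination $x=T_k(c)\in X$ and $\xi^*:=T_k^{-1}(x^*)\in\mathbb B$. By (2.1) and (2.2),

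$$g(x)^T(x-x^*)=(T_k^\sharp g^j)(c)^T(c-\xi^*)\le2\|T_k^\sharp g^j\|_c\le4\|\tilde g^j\|_c\le2^{-b}.$$

The algorithm does not use $x^*$, so this holds for every Minty point. ∎

## 4 Algorithm with quasi-linear bit complexity

We call the $2s$ objects $T_k^\sharp p_i$ and $T_k^\sharp g^j$ the *local data* of iteration $k$. Computing them from the input at every iteration would take time quadratic in $L$. Instead, we update long approximations rarely and short ones often. Put

$$\kappa:=\lceil2\log_2\Gamma\rceil+1,\qquad t_h:=t_0+(2^h-1)\kappa\quad(h\ge0).$$

The following procedure receives a list $\mathcal D$ of $t_h$-approximations of the current local data. The point $z^{(k)}$ and the number of dilations are global variables. The maps $T_k$ are not formed.

**Algorithm 4.1** (procedure $\mathrm{Advance}(h,\mathcal D)$)

**(Step 0)** If $h=0$, execute Steps 1 and 2 of Algorithm 3.1 with $\mathcal D$, and return $S_k$. If that algorithm stops, record $c$ and return the identity map instead.

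**(Step 1)** Round a copy of $\mathcal D$ by Lemma 2.3 with $t=t_{h-1}$, obtaining $\mathcal D'$. Set $S':=\mathrm{Advance}(h-1,\mathcal D')$. If a stop has occurred, return $S'$.

**(Step 2)** Apply $S'^\sharp$ exactly to the members of $\mathcal D$. Round the results by Lemma 2.3 with $t=t_{h-1}$, obtaining $\mathcal D''$. Set $S'':=\mathrm{Advance}(h-1,\mathcal D'')$.

**(Step 3)** Return $S'\circ S''$, computed exactly.

**Lemma 4.1** *The procedure $\mathrm{Advance}(h,\mathcal D)$ performs the next $2^h$ iterations of a run of Algorithm 3.1, or all remaining iterations if the run stops earlier. It returns the composition of the maps $S_k$ produced in these iterations.*

**Proof.** We use induction on $h$. The case $h=0$ is clear. For $h\ge1$, it suffices to check that both recursive calls receive $t_{h-1}$-approximations of the true local data. For the first call, this follows from $t_h\ge t_{h-1}+1$ and Lemma 2.3.

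For the second call, let $\tilde p\in\mathcal D$ approximate the local datum $p$. The new local datum is $S'^\sharp p$, and $S'$ is a composition of $2^{h-1}$ elementary maps. Both inequalities of Lemma 2.2 together give

$$\|S'^\sharp\tilde p-S'^\sharp p\|_c\le\Gamma^{2^{h-1}}2^{-t_h}\|p\|_c\le\Gamma^{2^h}2^{-t_h}\|S'^\sharp p\|_c.$$

Since $t_h-t_{h-1}=2^{h-1}\kappa\ge2^h\log_2\Gamma+1$, the relative error is at most $2^{-t_{h-1}-1}$. Hence Lemma 2.3 applies again. ∎

We can now prove the main theorem.

**Theorem 4.1** *Under Assumption A, a rational point $x\in X$ that satisfies* (3.4) *for every Minty point $x^*$ can be computed deterministically with*

$$\mathrm{poly}(\Sigma)\,L\log^2L$$

*bit operations, where $L=\ell+b$.*

**Proof.** Choose $H$ with $K\le2^H\le\mathrm{poly}(\Sigma)L$. Compute the local data of iteration 0 exactly, round them to $t_H$-approximations $\mathcal D$, and set $S:=\mathrm{Advance}(H,\mathcal D)$. By Theorem 3.1 and Lemma 4.1, a point $c$ is recorded, and $x:=T_0(S(c))$ has the required properties.

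To bound the cost, note first that applying an affine map to all the data takes $\mathrm{poly}(\Sigma)$ additions and multiplications. Indeed, the image of each of the $N$ monomials is the product of the image of an earlier monomial and one affine polynomial. The initial and final computations therefore cost $\mathrm{poly}(\Sigma)L\log L$.

Consider a call of level $h\ge1$. The maps $S'$ and $S''$ are compositions of at most $2^{h-1}$ elementary maps, so their entries are dyadic numbers of length $O(2^h\log n)$. The integer coefficients in $\mathcal D$ have length $t_h+O(\log N)$. Thus all coefficients formed in this call have length at most $\mathrm{poly}(\Sigma)2^h$. By Lemma 2.2, all exponents $\nu$ have absolute value at most $\mathrm{poly}(\Sigma)L$.

Consequently, the call costs $\mathrm{poly}(\Sigma)2^h\log L$, excluding its two recursive calls. By Proposition 3.1, the same bound holds for $h=0$. There are at most $2^{H-h}$ calls of level $h$, so the total cost is at most

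$$\mathrm{poly}(\Sigma)\,(H+1)\,2^H\log L\le\mathrm{poly}(\Sigma)\,L\log^2L.\qquad∎$$

## 5 Complementarity problems and variational inequalities

We now choose $g$ so that (3.4) forces a small residual. Let $e\in\Re^n$ equal $(1,0)$ in each second-order cone and 0 in the free variables. For a power of two $R\ge2n$, the set

$$X_R:=\mathcal K\cap\mathbb B(0,R)$$

contains $\mathbb B(e,1/2)$. It is described by the signs of $R^2-\|x\|^2$ and, for each block $(x^i_1,x^i_2)$, of $x^i_1$ and $(x^i_1)^2-\|x^i_2\|^2$.

### 5.1 Monotone case

If $f$ is continuous and monotone on $\mathcal K$, then the SOCCP for $f_\varepsilon(x)=f(x)+\varepsilon x$ has a unique solution $x_\varepsilon$ for every $\varepsilon>0$ [6, Theorem 2.3.3].

**Theorem 5.1** *Let $f$ be a polynomial map of degree at most $d$ with $\ell$-bit coefficients, and suppose that $f$ is monotone on $\mathcal K$. Put $\varepsilon:=2^{-b}$. With $\mathrm{poly}(N)L\log^2L$ bit operations, one can compute $x\in\mathcal K$ such that*

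(a) *$\|x-x_\varepsilon\|\le2^{-b}$;*

(b) *$\|H_{\rm NR}(x)\|\le2^{-b}(1+\|x^*\|)$ for every solution $x^*$ of* (1.1).

*As $b\to\infty$, the outputs converge to the solution of least norm if* (1.1) *is solvable. Otherwise their norms tend to infinity.*

**Proof.** Monotonicity gives $0=x_\varepsilon^Tf_\varepsilon(x_\varepsilon)\ge x_\varepsilon^Tf(0)+\varepsilon\|x_\varepsilon\|^2$, so $\|x_\varepsilon\|\le\sqrt n\,2^L$. Let $R$ be the least power of two with $R\ge2n2^L$. Then $x_\varepsilon$ is a Minty point of $f_\varepsilon$ on $X_R$. By (2.1), $\Lambda:=dnN2^\ell R^d$ is a Lipschitz constant of $f$ on $X_R$.

Apply Theorem 4.1 to $X_R$ and $g=f_\varepsilon$, with the least integer precision $b'$ such that $2^{-b'}\le\varepsilon^3/(2(2+\Lambda)^2)$. Here $\Sigma\le\mathrm{poly}(N)$, and both $b'$ and the new coefficient length are $O(d(L+\log N))$. This gives the stated cost. By Lemma 2.1,

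$$\|x-x_\varepsilon\|\le\varepsilon/(2+\Lambda),$$

which proves (a).

The projection is nonexpansive. Hence $\|H_{\rm NR}(x_\varepsilon)\|\le\varepsilon\|x_\varepsilon\|$, and $H_{\rm NR}$ has Lipschitz constant $2+\Lambda$ on $X_R$. It follows that $\|H_{\rm NR}(x)\|\le\varepsilon(1+\|x_\varepsilon\|)$. If $x^*$ is a solution, adding the variational inequalities for $x^*$ and $x_\varepsilon$ yields

$$\varepsilon x_\varepsilon^T(x^*-x_\varepsilon)\ge(f(x_\varepsilon)-f(x^*))^T(x_\varepsilon-x^*)\ge0.$$

Thus $\|x_\varepsilon\|\le\|x^*\|$, which proves (b).

Every accumulation point of $x_\varepsilon$ as $\varepsilon\downarrow0$ solves (1.1), and the solution set is closed and convex. The last assertions now follow from (a) and $\|x_\varepsilon\|\le\|x^*\|$. ∎

### 5.2 Nonmonotone case

Without monotonicity, regularization may destroy the Minty property. We therefore cut with the value of $f$ at a slightly displaced point. The projection used for this purpose in [1] is not polynomial. For second-order cones, it can be replaced by two polynomial directions per block.

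**Theorem 5.2** *Fix $d$. Let $f$ be a polynomial map of degree at most $d$ with $\ell$-bit coefficients. Suppose that $f$ has a Minty point $x^*$ on $\mathcal K$ with $\|x^*\|\le2^\ell$. Then a point $x\in\mathcal K$ with $\|H_{\rm NR}(x)\|\le2^{-b}$ can be computed with $n^{O(1)}L\log^2L$ bit operations, where the exponent depends only on $d$.*

**Proof.** Let $R$ be the least power of two with $R\ge2n2^\ell$. Let $\alpha$ be the largest power of two with $\alpha\le2^{-2b}/(8nR)$, and put $\tau:=\alpha^3/8$. Write $y=f(x)$, with blocks $(y^i_1,y^i_2)$, and put $\lambda_i:=y^i_1+\alpha$. Let $u^j(x)$ run through the following directions, of which there are at most $2n+1$:

(i) the vector $-x$;

(ii) the coordinate vectors of the free variables, and their negatives;

(iii) for each $i$, the vector equal to $(1,0)$ in block $i$ and zero elsewhere;

(iv) for each $i$, the vector equal to $(\lambda_i^2+\|y_2^i\|^2,\,-2\lambda_iy^i_2)$ in block $i$ and zero elsewhere.

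The vectors in (ii)–(iv) lie in $\mathcal K$. Hence $x+\eta u^j(x)\in\mathcal K$ for all $j$, all $x\in\mathcal K$ and all $\eta\in(0,1]$.

By (2.1), we can compute a bound $W\ge1$ for all $\|u^j\|$ on $X_R$, and a Lipschitz constant $\Lambda\ge1$ of $f$ on $\mathbb B(0,R+1)$. Their logarithms are $O(L+\log n)$. Let $\eta$ be the largest power of two with $\eta\le\tau/(\Lambda W^2)$.

We define $g$ on $X_R$ as follows. If $f(x)^Tu^j(x)<-2\tau$ for some $j$, take the first such $j$ and put $g(x):=f(x+\eta u^j(x))$. Otherwise put $g(x):=0$. In the first case,

$$g(x)^Tu^j(x)<-2\tau+\Lambda\eta W^2\le-\tau,$$

and the Minty property of $f$ gives

$$g(x)^T(x-x^*)=g(x)^T\big(x+\eta u^j(x)-x^*\big)-\eta\,g(x)^Tu^j(x)>\eta\tau. \tag{5.1}$$

Thus $x^*$ is a Minty point of $g$.

The pieces of $g$ and the polynomials $f^Tu^j+2\tau$ have degree at most $2d^2$ and coefficient length $O(L+\log n)$. They can be expanded within the stated time; any identically zero test polynomial is omitted. Apply Theorem 4.1 with accuracy $\eta\tau$. By (5.1), its output $x\in X_R$ satisfies

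$$y^Tu^j(x)\ge-2\tau\quad\text{for all }j. \tag{5.2}$$

It remains to bound the residual. From (i)–(iii) we get $x^Ty\le\alpha$, that the free components of $y$ have absolute value at most $\alpha$, and that $\lambda_i\ge\alpha/2$. For a direction $u$ of type (iv),

$$y^Tu=\lambda_i(\lambda_i^2-\|y^i_2\|^2)-\alpha(\lambda_i^2+\|y^i_2\|^2).$$

If $\|y^i_2\|>\lambda_i$, this is less than $-\alpha^3/2$, contrary to (5.2). Hence $\|y^i_2\|\le\lambda_i$.

Let $\hat y$ have the blocks $(\lambda_i,y^i_2)$ and zero free components. Then $\hat y\in\mathcal K^*$, $\|\hat y-y\|\le\sqrt n\,\alpha$, and $x^T\hat y\le\alpha(1+\sqrt nR)\le2^{-2b-2}$. Put $\pi:=P_{\mathcal K}(x-\hat y)$. The projection inequality $(x-\hat y-\pi)^T(x-\pi)\le0$ gives

$$\|x-\pi\|^2\le\hat y^T(x-\pi)\le x^T\hat y.$$

Therefore $\|H_{\rm NR}(x)\|\le\|x-\pi\|+\|\hat y-y\|\le2^{-b}$. ∎

### 5.3 General convex semialgebraic sets

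**Theorem 5.3** *Let $X$ and $g$ satisfy* (A1) *and* (A2), *and suppose that $g$ is monotone on $X$. With $\mathrm{poly}(\Sigma)L\log^2L$ bit operations, one can compute $x\in X$ such that*

$$g(u)^T(x-u)\le2^{-b}\quad\text{for all }u\in X. \tag{5.3}$$

*If $g$ is a single polynomial map, then also*

$$g(x)^T(x-u)\le2^{-b}\quad\text{for all }u\in X. \tag{5.4}$$

**Proof.** Put $R:=2^\ell$, $\varepsilon:=2^{-b-2\ell-2}$ and $\Lambda:=dnNR^{d+1}$. By (2.1), $\Lambda$ bounds the norms and the Lipschitz constants of all pieces $g^j$ on $X$.

Every monotone map on a compact convex set has a Minty point, whether or not it is continuous [5]. Let $x_\varepsilon$ be a Minty point of $g(x)+\varepsilon x$. Theorem 4.1 and Lemma 2.1 yield, within the stated time, a point $x\in X$ with

$$\|x-x_\varepsilon\|\le2^{-b-1}/(3R\Lambda).$$

For $u\in X$, we have $g(u)^T(x_\varepsilon-u)\le\varepsilon u^T(u-x_\varepsilon)\le2\varepsilon R^2=2^{-b-1}$. Since $\|g(u)\|\le\Lambda$, this implies (5.3).

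If $g$ is polynomial, then $x_\varepsilon$ solves the regularized variational inequality. Hence $g(x_\varepsilon)^T(x_\varepsilon-u)\le2\varepsilon R^2$. The function $v\mapsto g(v)^T(v-u)$ has Lipschitz constant $3R\Lambda$ on $X$, and (5.4) follows. ∎

Suppose that $g=\nabla\theta$ for a polynomial $\theta$ that is convex on $X$. Then (5.4) gives $\theta(x)\le\min_X\theta+2^{-b}$, with $x$ exactly feasible. This covers the program (1.2) with polynomial data whenever its feasible set satisfies (A1). The map $\psi$ need not be concave, and no constraint qualification is required. Theorem 5.3 also applies to convex sets that are not projections of spectrahedra [19].

## 6 Concluding Remarks

The dependence on $b$ is optimal up to the factor $\log^2b$. For $f(x)=x^2-2$ on $\Re_+$, a rational point $x\ge0$ with natural residual at most $2^{-b}$ satisfies $|x^2-2|\le2^{-b}$. Its denominator is therefore at least $2^{b/2}$, so writing the answer takes $\Omega(b)$ operations.

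The given center in (A1) is essential at this level of generality. For a Boolean formula with at most one satisfying assignment, consider the points with $1/2\le|x_i|\le1$ whose signs satisfy the formula. They form a cube or the empty set. Deciding which case occurs is NP-hard under randomized reductions [22]. For the SOCCP, the point $e$ always serves as the center.

The results have the following limits. They bound residuals, gaps and the distance to a regularized solution. The distance to the solution set of a degenerate problem can be much larger. Convexity, monotonicity and the Minty property are assumed and are not verified by the algorithm. The polynomial factor is large, mainly because of Proposition 2.1, and we make no claim of practical efficiency.

Finally, the recursion relies on the fact that polynomials of degree at most $d$ form a space of dimension $N$ that is invariant under affine substitutions. It gives no comparable bound for transcendental maps, or for maps of high degree given by short arithmetic circuits. We leave these cases open.
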